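\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{stab}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\He}{\operatorname{He}}

\title{\LARGE \bf A Rearrangement Proof of the Corrected Kim--Braatz Stability Criterion for Discrete-time Lur'e Systems with Slope-restricted Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kim and Braatz proposed a linear matrix inequality (LMI) for the global asymptotic stability of discrete-time Lur'e systems with diagonal, sector-bounded, slope-restricted nonlinearities. A scalar example shows that the criterion is false as printed, because of an error in the terms containing one multiplier. The criterion with these terms corrected is given a short proof: a finite piece of a solution is completed to a cycle through the origin, and the rearrangement inequality is applied to the cycle. No Lyapunov function, integral estimate, or frequency-domain result is used. The proof allows several nonlinearities and direct feedthrough, and gives exponential decay of every solution. It also covers the companion criterion for odd nonlinearities, after one further correction.
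\end{abstract}

\section{Introduction}

An absolute stability criterion certifies a linear system in feedback with every member of a class of static nonlinearities. This paper gives an elementary proof of the main criterion of Kim and Braatz \cite[Theorem~1]{KB}, in corrected form, for the system
\begin{equation}
\label{eq:sys}
\begin{aligned}
x_{k+1}&=Ax_k+Bp_k,\\
q_k&=Cx_k+Dp_k,\qquad p_k=-\phi(q_k),
\end{aligned}
\end{equation}
where $x_k\in\mathbb{R}^n$ and $p_k,q_k\in\mathbb{R}^{n_q}$. The map $\phi$ is diagonal, lies in the sector $[0,\xi]$, and has slope in $[0,\mu]$. These classes are defined in Appendix~\ref{app:classes}. A \emph{solution} is any sequence satisfying (\ref{eq:sys}), so the implicit equation for $p_k$ need not have a unique root.

Criteria of this type are usually proved in one of two ways. The Lyapunov method \cite{ACH,AHL,DV,KB} adds integrals of $\phi$ to a quadratic form. It requires slope-dependent upper and lower estimates of those integrals, followed by bounds on the resulting function in terms of the state. The multiplier method \cite{WB,ZF} starts from a positivity property of monotone maps, which Willems and Brockett \cite{WB} derived from the rearrangement inequality. It reaches an LMI through the KYP lemma, and stability through a factorization or homotopy argument \cite{MR}. The two methods are related in \cite{CHZAW,ZC}. Closest to the present argument is that of Van Scoy and Lessard \cite[Section~3.2]{VL}, who sum a dissipation inequality over a finite horizon and invoke \cite{WB}. Their argument needs a positive definite storage matrix to discard the terminal term. Terminal terms are treated systematically in \cite{Sch}.

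The use of rearrangement below is due to \cite{WB}. The step added here removes the terminal term by returning to the origin in small steps along the graph of $\phi$, ignoring the dynamics. The slope bound then enters only through monotonicity, and the whole proof consists of finite sums and one limit.

A correction to \cite{KB} cannot be avoided, since both of its theorems are false as printed (Section~\ref{sec:ex}). For its main theorem there are two natural repairs, and both are proved. Theorem~\ref{th:main} treats the LMI obtained by correcting a faulty integral estimate in \cite{KB}. Corollary~\ref{cor:min} treats the LMI obtained by only restoring a term omitted from one block. Neither repair adds a hypothesis on the system or on $\phi$.

\section{Sufficient Conditions for Asymptotic Stability}

\subsection{Quadratic Forms for a Discrete-time Lur'e System}

For a point $z=(x,p,q)$ write $u\triangleq-p$, and call $z$ \emph{admissible} if $u=\phi(q)$. The origin is admissible. For two points $z,z_+$, the symbol $\Delta$ denotes the value at $z_+$ minus the value at $z$.

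Let $P$ be symmetric, and let $Q,\tilde Q,T,\tilde T,N$ be diagonal and positive semidefinite. Define the quadratic forms
\begin{align}
h(z,z_+)\triangleq{}&\Delta\big(z^TPz+q^T\tilde Q\xi q\big)+2(Qu_+-\tilde Qu)^T\Delta q\nonumber\\
&-\Delta u^T(Q+\tilde Q)\mu^{-1}\Delta u,\label{eq:h}\\
s(z,z_+)\triangleq{}&2u^TT(q-\xi^{-1}u)+2u_+^T\tilde T(q_+-\xi^{-1}u_+)\nonumber\\
&+2\Delta u^TN(\mu\Delta q-\Delta u),\label{eq:s}
\end{align}
and $g\triangleq h+s$. The sector and slope conditions give $s\ge0$, and hence $h\le g$, on admissible pairs.

The matrix $G$ of the criterion represents $g$ on one step of the linear system. That is, $G$ is symmetric and
\begin{equation}
\label{eq:G}
\zeta^TG\zeta=g(z,z_+)\quad\text{for all }\zeta=(x,p,p_+),
\end{equation}
where $q=Cx+Dp$, $x_+=Ax+Bp$, and $q_+=Cx_++Dp_+$. Its blocks are listed in Appendix~\ref{app:blocks}. They agree with those printed in \cite{KB} except in terms containing $Q$.

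\subsection{Rearrangement Inequalities}

The only tool is the following classical fact \cite[Chapter~10]{HLP}.

\begin{lem}(Rearrangement)
\label{lem:re}
If $a,b:\mathbb{R}\to\mathbb{R}$ are nondecreasing, $\sigma_1,\ldots,\sigma_r\in\mathbb{R}$, and $\pi$ is a permutation, then
\[
\sum_k a(\sigma_k)\,b(\sigma_{\pi(k)})\le\sum_k a(\sigma_k)\,b(\sigma_k).
\]
\end{lem}
\noindent{\em Proof:}
Label the points so that $\sigma_r$ is largest, and let $\pi(j)=r$. Exchanging the values $\pi(j)$ and $\pi(r)$ adds $[a(\sigma_r)-a(\sigma_j)][b(\sigma_r)-b(\sigma_{\pi(r)})]\ge0$ to the left side and makes $r$ a fixed point. Now use induction on $r$. $\square$
\medskip

\begin{lem}(Cycles)
\label{lem:cyc}
If $\phi\in\Phi_{sr}^{[0,\mu]}$ and $z_0,\ldots,z_r$ are admissible points with $z_r=z_0$, then $\sum_{k=0}^{r-1}h(z_k,z_{k+1})\ge0$.
\end{lem}
\noindent{\em Proof:}
Put $w\triangleq q-\mu^{-1}u$. Substituting $\Delta q=\Delta w+\mu^{-1}\Delta u$ in (\ref{eq:h}) gives
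\begin{align*}
h={}&\Delta\big(z^TPz+q^T\tilde Q\xi q+u^T(Q-\tilde Q)\mu^{-1}u\big)\\
&+2(Qu_+-\tilde Qu)^T\Delta w.
\end{align*}
The first line sums to zero around the cycle. With indices taken modulo $r$, the second sums to
\[
2\sum_k u_k^TQ(w_k-w_{k-1})+2\sum_k u_k^T\tilde Q(w_k-w_{k+1}).
\]
The $i$th entries of $u$ and $w$ are nondecreasing functions of the $i$th entry of $q$. Both sums are therefore nonnegative, by Lemma~\ref{lem:re} applied to each entry. $\square$

\subsection{Discrete-time Lur'e Systems with Slope-restricted Nonlinearities}

\begin{stab}
\label{th:main}
Let $\phi\in\Phi_{sb}^{[0,\xi]}\cap\Phi_{sr}^{[0,\mu]}$. Suppose that $G<0$ for some symmetric $P\ge0$ and diagonal $Q,\tilde Q,T,\tilde T,N\ge0$. Then there is a constant $c$, independent of $\phi$, such that every solution of (\ref{eq:sys}) satisfies
\begin{equation}
\label{eq:l2}
\sum_{k=0}^\infty|x_k|^2\le c\,|x_0|^2 .
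\end{equation}
In particular, the origin is globally asymptotically stable.
\end{stab}
\noindent{\em Proof:}
Choose $\epsilon>0$ with $G\le-\epsilon I$, and let $z_k=(x_k,p_k,q_k)$ be a solution. Fix integers $K,m\ge1$. For $0\le j\le m$, let $y_j$ be the admissible point whose $x$- and $q$-parts are $1-j/m$ times those of $z_K$. Apply Lemma~\ref{lem:cyc} to the cycle
\[
0,\ z_0,\ \ldots,\ z_K=y_0,\ y_1,\ \ldots,\ y_m=0 .
\]

Along the solution, (\ref{eq:G}) gives
\[
h(z_k,z_{k+1})\le g(z_k,z_{k+1})\le-\epsilon|x_k|^2 .
\]

On a step from $y_j$ to $y_{j+1}$ the increment is $\Delta q=-q_K/m$. By the sector condition, each entry of $u_+$ and of $\xi q-u$ is zero or has the sign of the corresponding entry of $q_K$. Expanding $\Delta(q^T\tilde Q\xi q)$ in (\ref{eq:h}) and dropping the last term of (\ref{eq:h}) therefore gives
\begin{align*}
h\le{}&\Delta(z^TPz)+\Delta q^T\tilde Q\xi\Delta q\\
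&+2\big(Qu_++\tilde Q(\xi q-u)\big)^T\Delta q\\
\le{}&\Delta(z^TPz)+m^{-2}q_K^T\tilde Q\xi q_K .
\end{align*}
Since $P\ge0$, these $m$ steps contribute at most $m^{-1}q_K^T\tilde Q\xi q_K$. The sum around the cycle is nonnegative, so letting $m\to\infty$ yields
\[
\epsilon\sum_{k=0}^{K-1}|x_k|^2\le h(0,z_0)\le g(0,z_0).
\]

Finally, with $q_0=Cx_0+Dp_0$, the right side is a quadratic form in $(x_0,p_0)$ that does not depend on $\phi$. At $x_0=0$ it is at most $-\epsilon|p_0|^2$, by (\ref{eq:G}) with $\zeta=(0,0,p_0)$. Hence, for some constants $c_1,c_2$,
\begin{align*}
g(0,z_0)&\le c_1|x_0|^2+2c_2|x_0||p_0|-\epsilon|p_0|^2\\
&\le(c_1+c_2^2/\epsilon)|x_0|^2 .
\end{align*}
This proves (\ref{eq:l2}), which implies both $|x_k|^2\le c|x_0|^2$ and $x_k\to0$. $\square$
\medskip

\begin{rem}(Hypotheses and decay rate)
The assumptions in \cite{KB} that $P_{11}>0$, that the realization is minimal, and that $p_k$ is a function of $x_k$ were not used. The decay is exponential. Indeed, take $c>1$ and put $S_k=\sum_{j\ge k}|x_j|^2$. Applying (\ref{eq:l2}) from time $k$ gives $S_k\le c(S_k-S_{k+1})$, so $|x_k|^2\le c(1-1/c)^k|x_0|^2$.
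\end{rem}

\begin{rem}(The return path)
If $\xi\ge\mu$ then $h(z_K,0)\le0$, and the single step $m=1$ suffices. Otherwise $h(z_K,0)$ can be positive, which is the reason for taking small steps. The passage between convex potentials and inequalities on cycles is classical \cite{Roc}; see also \cite[Remark~1]{VL}. Here it replaces the two Lur'e--Postnikov integrals and their slope-dependent estimates by a check of signs.
\end{rem}

The matrix printed in \cite{KB}, denoted here by $G^{\rm KB}$, has
\begin{equation}
\label{eq:KB}
2\Delta u^TQ\Delta q+2u_+^TQ(CB-D)u
\end{equation}
in place of the term $2u_+^TQ\Delta q$ of (\ref{eq:h}). The first term of (\ref{eq:KB}) comes from bounding $\int_q^{q_+}\phi$ by $\Delta u\,\Delta q-(\Delta u)^2/(2\mu)$. That bound fails on the flat part of a saturation, and the valid bound has $u_+\Delta q$ in place of $\Delta u\,\Delta q$. The second term of (\ref{eq:KB}) does not occur in the derivation in \cite{KB}; it arises because $-(CB-D)^TQ$ is omitted from the $(2,3)$ block. Repairing this omission alone also gives a valid criterion.

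\begin{cor}
\label{cor:min}
Theorem~\ref{th:main} remains true with $G$ replaced by the symmetric matrix $G^\circ$ obtained from $G^{\rm KB}$ by adding $-(CB-D)^TQ$ to the $(2,3)$ block. In particular, the printed criterion is valid whenever $Q(CB-D)=0$.
\end{cor}
\noindent{\em Proof:}
The terms of $\zeta^TG^\circ\zeta$ containing $Q$ are
\begin{multline*}
2\Delta u^TQ\Delta q-\Delta u^TQ\mu^{-1}\Delta u\\
\ge2\Delta u^TQ\mu^{-1}(\mu\Delta q-\Delta u).
\end{multline*}
Thus $G^\circ<0$ implies $G<0$ with $(Q,N)$ replaced by $(0,N+Q\mu^{-1})$. $\square$

\subsection{Discrete-time Lur'e Systems with Slope-restricted and Odd Monotonic Nonlinearities}

The proof of Theorem~\ref{th:main} uses only that $s$ is a quadratic form that is nonnegative on admissible pairs. Further constraints can therefore be added to $s$. With products taken entrywise, put
\[
\alpha\triangleq uq+u_+q_+,\quad \beta\triangleq uq_+-u_+q,\quad \gamma\triangleq\xi^{-1}uu_+ .
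\]
For diagonal $L,\tilde L$, define $\bar G$ by (\ref{eq:G}) with $s$ replaced by
\[
s+2\sum_{i=1}^{n_q}\big[L_{ii}(\alpha_i+\beta_i-\gamma_i)+\tilde L_{ii}(\alpha_i+\beta_i+\gamma_i)\big].
\]
The $\tilde L$ term is that of \cite[Theorem~2]{KB}, and the $L$ term differs from the printed one in the sign of $uq$. Constraints of this kind are attributed in \cite{KB} to \cite{TSR}, among others.

\begin{stab}
\label{th:odd}
Let $\phi\in\Phi_{sb}^{[0,\xi]}\cap\Phi_{sr}^{[0,\mu]}\cap\Phi_{odd}$. If $\bar G<0$ for some symmetric $P\ge0$ and diagonal $Q,\tilde Q,T,\tilde T,N,L,\tilde L\ge0$, then the conclusions of Theorem~\ref{th:main} hold.
\end{stab}
\noindent{\em Proof:}
It suffices to show that $|\beta|+|\gamma|\le\alpha$ in each entry of an admissible pair. The numbers $uq_+$ and $u_+q$ have nonnegative product, so $|\beta|$ is the larger of their moduli minus the smaller. By the sector condition, $|\gamma|$ is at most the smaller. Hence
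\[
|\beta|+|\gamma|\le\max(|uq_+|,|u_+q|)\le\max(uq,u_+q_+)\le\alpha ,
\]
where the middle step holds because $|\phi_i(\sigma)|$ is a nondecreasing function of $|\sigma|$. $\square$

\section{Numerical Examples for the Printed Criteria}
\label{sec:ex}

The examples below can be checked by hand. The first two use the minimal scalar system
\[
A=D=0,\quad B=-1,\quad C=1,\quad \xi=\mu=1,
\]
with the odd function $\phi(\sigma)=\sigma$. Then $x_{k+1}=x_k$, so the origin is not asymptotically stable.

Example 1 takes $P=\operatorname{diag}(3,0,0)$, $T=3$, $Q=1$, and all other multipliers zero. The formulas of \cite[Theorem~1]{KB} give
\[
-G^{\rm KB}=\begin{bmatrix}3&4&-1\\4&6&-1\\-1&-1&1\end{bmatrix}.
\]
The leading principal minors are $3,2,1$. Every printed hypothesis holds, and the conclusion fails.

Example 2 takes the same $P$ and $T$, with $N=L=1$ and all other multipliers zero. The formulas of \cite[Theorem~2]{KB} give
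\[
-\bar G^{\rm KB}=\begin{bmatrix}3&3&-2\\3&5&-3\\-2&-3&2\end{bmatrix},
\]
with leading principal minors $3,6,1$. Since $Q=0$ here, the $L$ term needs its own correction.

Example 3 is the fourth system of \cite{KB}, for which a sector bound of $43.4$ is reported. Its steady-state gain is $C(I-A)^{-1}B\approx-0.3432$, so a linear $\phi$ of slope about $2.914$ already produces nonzero equilibria. The errors thus also affect the reported margins.

\section{Conclusions}

The corrected criteria of Kim and Braatz for diagonal, sector-bounded, slope-restricted nonlinearities follow from the rearrangement inequality on a single cycle. The sum around the cycle is nonnegative, the steps of the solution contribute negatively, and a slow return to the origin contributes nothing positive in the limit. The first step, which is controlled by the initial state, must therefore bound the energy of the whole solution.

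\appendices

\section{Classes of Nonlinearities}
\label{app:classes}

The matrices $\xi$ and $\mu$ are diagonal, with entries $\xi_i,\mu_i\in(0,\infty)$. All maps have the form $\phi(q)=(\phi_i(q_i))_{i=1}^{n_q}$ with $\phi(0)=0$. The classes are defined by the following conditions, for all $i$ and all real $\sigma\ne\hat\sigma$:
\begin{align*}
\Phi_{sb}^{[0,\xi]}:&\quad \phi_i(\sigma)\big[\sigma-\xi_i^{-1}\phi_i(\sigma)\big]\ge0,\\
\Phi_{sr}^{[0,\mu]}:&\quad 0\le\frac{\phi_i(\sigma)-\phi_i(\hat\sigma)}{\sigma-\hat\sigma}\le\mu_i,\\
\Phi_{odd}:&\quad \phi_i(-\sigma)=-\phi_i(\sigma).
\end{align*}

\section{Matrices in Theorems \ref{th:main} and \ref{th:odd}}
\label{app:blocks}

These formulas serve only to compare the statements with \cite{KB}. Partition $P$ according to $(x,p,q)$, write $\He(E)=E+E^T$, and set
\begin{align*}
F&=CA-C,\qquad H=CB-D,\\
M&=Q+\mu N,\qquad \tilde M=\tilde Q+\mu N,\\
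J&=(Q+\tilde Q)\mu^{-1}+2N,\qquad R=P_{33}+\tilde Q\xi,\\
X&=P_{11}+\He(P_{13}C)+C^TRC,\\
Y&=P_{12}+P_{13}D+C^TP_{23}^T+C^TRD,\\
Z&=P_{22}+\He(P_{23}D)+D^TRD.
\end{align*}
In (\ref{eq:G}) one has $\Delta q=Fx+Hp+Dp_+$ and
\[
z^TPz+q^T\tilde Q\xi q=x^TXx+2x^TYp+p^TZp .
\]
Substitution in (\ref{eq:h}) and (\ref{eq:s}) gives
\begin{align*}
G_{11}&=A^TXA-X,\\
G_{12}&=A^TXB-Y-C^TT+F^T\tilde M,\\
G_{13}&=A^TY-A^TC^T\tilde T-F^TM,\\
G_{22}&=B^TXB-Z-J+\He(\tilde MH-TD-\xi^{-1}T),\\
G_{23}&=B^TY-B^TC^T\tilde T+J+\tilde MD-H^TM,\\
G_{33}&=Z-J-\He(MD+\tilde TD+\xi^{-1}\tilde T).
\end{align*}
The printed matrix of \cite[Theorem~1]{KB} is
\[
G^{\rm KB}=G+\begin{bmatrix}0&F^TQ&0\\ \ast&\He(QH)&QD+H^TQ\\ \ast&\ast&0\end{bmatrix},
\]
in agreement with (\ref{eq:KB}). With $\Lambda=L+\tilde L$, the blocks of $\bar G$ are $\bar G_{11}=G_{11}$ and
\begin{align*}
\bar G_{12}&=G_{12}-(CA+C)^T\Lambda,\\
\bar G_{13}&=G_{13}-F^T\Lambda,\\
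\bar G_{22}&=G_{22}-\He\big(\Lambda(CB+D)\big),\\
\bar G_{23}&=G_{23}-H^T\Lambda-\Lambda D+\xi^{-1}(\tilde L-L),\\
\bar G_{33}&=G_{33}-\He(\Lambda D).
\end{align*}
The printed matrix $\bar G^{\rm KB}$ starts from $G^{\rm KB}$ instead of $G$, and has $CA-C$ and $CB-D$ in the $L$ terms of the $(1,2)$ and $(2,2)$ blocks.

\begin{thebibliography}{99}

\bibitem{ACH} N. S. Ahmad, J. Carrasco, and W. P. Heath, A less conservative LMI condition for stability of discrete-time systems with slope-restricted nonlinearities, \emph{IEEE Trans. on Automatic Control}, vol. 60, 2015.

\bibitem{AHL} N. S. Ahmad, W. P. Heath, and G. Li, LMI-based stability criteria for discrete-time Lur'e systems with monotonic, sector- and slope-restricted nonlinearities, \emph{IEEE Trans. on Automatic Control}, vol. 58, pp. 459--465, 2013.

\bibitem{CHZAW} J. Carrasco, W. P. Heath, J. Zhang, N. S. Ahmad, and S. Wang, Convex searches for discrete-time Zames--Falb multipliers, \emph{IEEE Trans. on Automatic Control}, vol. 65, pp. 4538--4553, 2020.

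\bibitem{DV} R. Drummond and G. Valmorbida, Generalized Lyapunov functions for discrete-time Lurie systems with slope-restricted nonlinearities, \emph{IEEE Trans. on Automatic Control}, vol. 68, pp. 5966--5976, 2023.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{KB} K. K. K. Kim and R. D. Braatz, Stability analysis of discrete-time Lur'e systems with slope-restricted odd monotonic nonlinearities, arXiv:1509.01302, 2015.

\bibitem{MR} A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, \emph{IEEE Trans. on Automatic Control}, vol. 42, pp. 819--830, 1997.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Section 24, Princeton University Press, 1970.

\bibitem{Sch} C. W. Scherer, Dissipativity, convexity and tight O'Shea--Zames--Falb multipliers for safety guarantees, \emph{IFAC-PapersOnLine}, vol. 55, no. 30, pp. 150--155, 2022.

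\bibitem{TSR} M. A. L. Thathachar, M. D. Srinath, and H. K. Ramapriyan, On a modified Lur'e problem, \emph{IEEE Trans. on Automatic Control}, vol. 12, pp. 731--740, 1967.

\bibitem{VL} B. Van Scoy and L. Lessard, Absolute stability via lifting and interpolation, arXiv:2209.06412, 2022.

\bibitem{WB} J. C. Willems and R. W. Brockett, Some new rearrangement inequalities having application in stability analysis, \emph{IEEE Trans. on Automatic Control}, vol. 13, pp. 539--549, 1968.

\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. on Control}, vol. 6, pp. 89--108, 1968.

\bibitem{ZC} J. Zhang and J. Carrasco, A Lyapunov--Lurye functional parametrization of discrete-time Zames--Falb multipliers, \emph{IEEE Control Systems Letters}, vol. 6, 2022.

\end{thebibliography}

\end{document}
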